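# Exact Minimaxity of Soft Thresholding under Error-Probability Loss and Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse wavelet coefficients are observed in independent noise with a known symmetric density. The loss is the averaged probability that the error in a coefficient exceeds a critical level. For log-concave noise and a constraint on the expected number of nonzero coefficients, soft thresholding with an explicit threshold is shown to be exactly minimax among all estimators, for every sample size, sparsity, and critical level. Among continuous positive symmetric densities, only the log-concave ones have this property. Under a deterministic sparsity constraint and log-concave noise, no estimator reduces the worst-case expected number $M$ of errors of soft thresholding by more than $2\sqrt M$. For a class of smooth noise densities that includes the Gaussian, a single estimator comes within an additive constant of the minimax number of errors at all sparsity levels.

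The optimality theory of soft thresholding is mainly asymptotic. Under Gaussian noise and quadratic loss, thresholding is minimax to first order as the proportion of nonzero coefficients tends to zero [1, 2], and data-driven thresholds can retain this property [3]. Non-Gaussian noise is studied in [4]. At a fixed proportion, the minimax problem [5] reduces to a problem of Mallows [6], who conjectured that the least favorable distribution is geometric on a lattice. The conjecture has asymptotic support [7], but computations indicate that it is not exact and that the minimax rule differs from soft thresholding [8, 9].

Kudryavtsev and Shestakov [10, 11], developing a proposal of [12], replaced quadratic loss by the averaged probability that an error exceeds a level $\varepsilon$. In [11], they bounded the order of this loss, and of the best hard and soft thresholds, for Lipschitz signals in general symmetric noise. This raises the question of whether thresholding is the best method for their loss, and for which noise.

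We answer this question for soft thresholding of sparse signals. Suppose that the noise density $h$ is symmetric and log-concave and that the expected proportion of nonzero coefficients is at most $p$. Then the minimax loss over all estimators equals
$$\int\min\{(2-p)h(x+\varepsilon),\;p\,h(x-\varepsilon)\}\,dx$$
for every sample size, and soft thresholding attains it (Theorem 1). The lower bound comes from priors of Mallows' form. For continuous positive symmetric densities, log-concavity is also necessary for soft thresholding to be minimax at all $p$ and $\varepsilon$ (Theorem 2). Theorem 3 treats a deterministic sparsity constraint. Theorem 4 shows that not knowing the sparsity costs a bounded expected number of errors, provided that $-(\ln h)''$ is continuous and lies between two positive constants and the characteristic function has no zeros. Theorem 5 extends exact minimaxity in Gaussian noise to a family of continuous losses.

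The closest earlier results known to us are the following. Pötscher and Schneider [13] showed that, in Gaussian noise, an interval centered at the soft thresholding estimator has piecewise constant coverage. Zeytinoglu and Mintz [14] solved the minimax problem with zero–one loss for a single bounded location parameter. Our use of tests between points $2\varepsilon$ apart is in the spirit of their work and of Huber's [15]. For support recovery, exact minimax results and the role of monotone likelihood ratios appear in [16–18]. Here the values of the coefficients must be estimated, and their sizes are unrestricted.

## 1. THE MODEL AND THE ERROR PROBABILITIES OF THRESHOLD RULES

We use the model of [11] with a single index:
$$Y_i=\mu_i+W_i,\qquad i=1,\dots,n.$$
The $W_i$ are independent copies of a variable $W$ with a known even density $h$, and $H(x)=\mathrm P(W>x)$. An estimator $\hat\mu$ may depend on all the observations and may be randomized. For $\varepsilon>0$, its loss is
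$$r(\hat\mu,\mu)=\frac1n\sum_{i=1}^n\mathrm P(|\hat\mu_i-\mu_i|>\varepsilon).\tag{1}$$
Thus $nr$ is the expected number of errors.

Let $\|\mu\|_0$ be the number of nonzero coefficients. For $0\le p\le1$, let $\mathcal P_p$ be the set of distributions $\Pi$ on $\mathbf R^n$ with $\int\|\mu\|_0\,d\Pi\le np$. This is the usual formulation of sparsity in the mean (cf. [2, 8]). Put
$$R_n(p)=\inf_{\hat\mu}\sup_{\Pi\in\mathcal P_p}\int r(\hat\mu,\mu)\,d\Pi.$$

For a rule $\delta$ based on one observation and a scalar $\mu$, write $e(\mu)=\mathrm P(|\delta(\mu+W)-\mu|>\varepsilon)$.

We shall need rules with a variable threshold. Let $t:[0,\infty)\to[0,\infty)$ have Lipschitz constant less than 1. Define an odd function $\delta$ by $\delta(y)=0$ for $|y|\le t(0)$ and $\delta(u+t(u))=u$ for $u\ge0$. For $u\ge0$, the inequality $\delta(y)>u$ is equivalent to $y>u+t(u)$. For $u>0$, the same holds with both inequalities reversed. Hence
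$$e(\mu)=\begin{cases}H(t(\varepsilon+\mu)+\varepsilon)+H(t(\varepsilon-\mu)+\varepsilon),&|\mu|\le\varepsilon,\\ H(t(|\mu|+\varepsilon)+\varepsilon)+1-H(t(|\mu|-\varepsilon)-\varepsilon),&|\mu|>\varepsilon.\end{cases}\tag{2}$$

The choice $t\equiv T$ gives soft thresholding, $\rho_T(y)=\operatorname{sgn}(y)(|y|-T)_+$. We also allow $\rho_\infty=0$. By (2), the error probability of $\rho_T$ takes only two values (cf. [11, 13]):
$$a(T)=2H(T+\varepsilon)\ \text{ for }|\mu|\le\varepsilon,\qquad b(T)=1-H(T-\varepsilon)+H(T+\varepsilon)\ \text{ for }|\mu|>\varepsilon.\tag{3}$$
We have $b(T)-a(T)=\int_0^T(h(x-\varepsilon)+h(x+\varepsilon))\,dx\ge0$. Therefore the worst-case loss of $\rho_T$ on $\mathcal P_p$ is
$$S(T,p)=(1-p)a(T)+pb(T)=\int_{-\infty}^Tp\,h(x-\varepsilon)\,dx+\int_T^\infty(2-p)h(x+\varepsilon)\,dx.\tag{4}$$

## 2. EXACT MINIMAXITY

We first show that, for any even density, $R_n(p)$ is at least
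$$B(p)=\int\min\{(2-p)h(x+\varepsilon),\;p\,h(x-\varepsilon)\}\,dx.\tag{5}$$

Let $0<p<1$, $q=p/(2-p)$, and $\varepsilon'>\varepsilon$. Place mass $\pi_m=(1-p)q^{|m|}$ at the point $2m\varepsilon'$, $m\in\mathbf Z$. These masses sum to 1, and the nonzero points have total mass $p$. Let $\nu$ be the conditional distribution on the nonzero points. Put
$$h_0(x)=(2-p)h(x+\varepsilon'),\qquad h_1(x)=p\,h(x-\varepsilon'),$$
$$\Psi(u,v)=\int\min\{uh_0,vh_1\}\,dx,\qquad B_*=\Psi(1,1).$$
We claim that every scalar rule, randomized or not, satisfies
$$u(1-p)e(0)+vp\int e\,d\nu\ \ge\ (1-q)\Psi(u,v)+qvB_*,\qquad u,v\ge0.\tag{6}$$

Let $\mathrm P_m$ correspond to $\mu=2m\varepsilon'$. Since $\varepsilon'>\varepsilon$,
$$e(2m\varepsilon')\ge\mathrm P_m(\delta>(2m+1)\varepsilon')+\mathrm P_m(\delta\le(2m-1)\varepsilon').$$
Multiply by $w_m$, where $w_0=u\pi_0$ and $w_m=v\pi_m$ for $m\ne0$, and sum over $m$. The two terms involving the boundary $(2m+1)\varepsilon'$ are the weighted errors of a test between $\mathrm P_m$ and $\mathrm P_{m+1}$. Their sum is therefore at least
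$$\int\min\{w_mh(x+\varepsilon'),\,w_{m+1}h(x-\varepsilon')\}\,dx.$$
Since $(1-p)/(2-p)=(1-q)/2$, this integral equals $\frac12(1-q)\Psi(u,v)$ for $m=0$ and $\frac12(1-q)q^mvB_*$ for $m\ge1$. By symmetry, the negative boundaries contribute the same amounts. Summation gives (6).

Now draw $\mu_1,\dots,\mu_n$ independently from this lattice distribution. The resulting prior belongs to $\mathcal P_p$. The observations $Y_j$, $j\ne i$, are independent of $(\mu_i,Y_i)$, so they act only as randomization in the estimation of $\mu_i$. Thus (6) with $u=v=1$ gives $R_n(p)\ge B_*$. Translation is continuous in $L^1$, so letting $\varepsilon'\downarrow\varepsilon$ gives $R_n(p)\ge B(p)$. The case $p=0$ is trivial. The case $p=1$ follows because $R_n$ is nondecreasing and $B$ is continuous.

Suppose next that $h$ is log-concave, and set
$$T_p=\sup\{x\ge0:\ (2-p)h(x+\varepsilon)>p\,h(x-\varepsilon)\}\in[0,\infty],\tag{7}$$
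where $\sup\emptyset=0$. The difference $(2-p)h(x+\varepsilon)-p\,h(x-\varepsilon)$ is nonpositive for $x>T_p$ by definition. It is nonnegative for $x\le0$, because $h$ is even and unimodal. If $0<x<T_p$, choose $y>x$ in the set in (7). Then $h(y\pm\varepsilon)>0$, and log-concavity gives
$$h(x+\varepsilon)h(y-\varepsilon)\ge h(x-\varepsilon)h(y+\varepsilon),$$
so the difference is again nonnegative. Comparing (4) with (5), we obtain $S(T_p,p)=B(p)$. This proves the main result.

**Theorem 1.** *For every even density $h$ and all $n\ge1$, $\varepsilon>0$, and $p\in[0,1]$, one has $R_n(p)\ge B(p)$. If $h$ is also log-concave, then*
$$R_n(p)=B(p)=S(T_p,p),$$
*so soft thresholding with the threshold* (7) *is minimax on $\mathcal P_p$ among all estimators.*

By (3), the theorem remains true if $\|\mu\|_0$ is replaced by the number of coefficients with $|\mu_i|>\varepsilon$. It therefore covers approximately sparse signals as well.

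## 3. NECESSITY OF LOG-CONCAVITY

In this section, $h$ is even, continuous, and positive. Put $\Lambda(x)=h(x+\varepsilon)/h(x-\varepsilon)$, so that $\Lambda(-x)=1/\Lambda(x)$. We first find what the minimaxity of one threshold implies about $h$.

Let $0<p<1$, and suppose that $\rho_T$ is minimax on $\mathcal P_p$ for some finite $T$. Then $T$ minimizes $S(\cdot,p)$. Since
$$\partial_TS(T,p)=(2-p)h(T-\varepsilon)(q-\Lambda(T))$$
and $\Lambda(0)=1>q$, we have $T>0$ and $\Lambda(T)=q$.

For $y>-T$ outside a discrete set, there is a unique integer $m(y)\ge0$ with $|\rho_T(y)-2\varepsilon m(y)|<\varepsilon$. We claim that
$$q^lh(y-2\varepsilon l)\le q^{m(y)}h(y-2\varepsilon m(y)),\qquad l=0,1,\dots.\tag{8}$$

Assume the contrary. Then, for some $l$, inequality (8) fails throughout a compact interval $I\subset(-T,\infty)$ of positive length on which $m(y)$ is defined and constant. Let $\delta^*$ equal $2\varepsilon l$ on $I$ and $\rho_T$ elsewhere. Replacing $\rho_T$ by $\delta^*$ lowers the error probability by
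$$g(\mu)=\int_Ih(y-\mu)\big[1(|2\varepsilon l-\mu|\le\varepsilon)-1(|\rho_T(y)-\mu|\le\varepsilon)\big]\,dy.$$
The function $g$ is bounded, vanishes outside a bounded subset of $[-\varepsilon,\infty)$, and is continuous at the points $2\varepsilon j$. The failure of (8) gives $\sum_{j\ge0}q^jg(2\varepsilon j)>0$.

Put $g_*(\mu)=\inf_x\{g(x)+A|x-\mu|\}$. This function is Lipschitz and compactly supported, and $g_*\le g$. As $A\to\infty$, it tends to $g$ at the continuity points of $g$. Fix $A$ so large that
$$\Delta=\sum_{j\ge0}q^jg_*(2\varepsilon j)>0,$$
and define
$$\beta(u)=\frac1{h(T-\varepsilon)}\sum_{j\ge0}q^jg_*(u+\varepsilon+2\varepsilon j),\qquad u\ge0.$$
For small $s>0$, formula (2) applies to $t=T+s\beta$. Using $h(T+\varepsilon)=qh(T-\varepsilon)$, we find that this variable-threshold rule satisfies
$$e(0)=a(T)-2s\sum_{j\ge1}q^jg_*(2\varepsilon j)+o(s),$$
$$e(\mu)=b(T)+s\,g_*(|\mu|)+o(s)\quad\text{uniformly in }|\mu|>\varepsilon.$$

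Use this rule with probability $1-2s$, and use each of $\delta^*(y)$ and $-\delta^*(-y)$ with probability $s$. Since $g_*\le g$, the error probability of the mixture is at most $a(T)-2s\Delta+o(s)$ at zero, and at most $b(T)+o(s)$ uniformly in $|\mu|>\varepsilon$. For $0<|\mu|\le\varepsilon$, it equals $a(T)+O(s)<b(T)$. Applied to each coordinate, the mixture therefore has worst-case loss at most
$$S(T,p)-2(1-p)s\Delta+o(s).$$
This contradicts minimaxity and proves (8).

Apply (8) first with $m(y)=0$, $l=1$, and then with $m(y)=j$, $l=0$. By continuity,
$$\Lambda(x)\ge q=\Lambda(T),\qquad|x|\le T,\tag{9}$$
$$h(x+2\varepsilon j)\le q^jh(x),\qquad|x-T|\le\varepsilon,\quad j\ge1.\tag{10}$$

Now suppose that, for every $p\in(0,1)$, some soft threshold is minimax. Let $\mathcal T(p)$ be the set of minimizers of $S(\cdot,p)$ on $[0,\infty]$. Each of its finite elements satisfies (9) and (10).

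We show that $\mathcal T(p)$ is an interval. Let $T<T'$ belong to it. If $T'<\infty$, then (9) shows that $S(\cdot,p)$ is nonincreasing on $[0,T']$, so it is constant on $[T,T']$. If $T'=\infty$, then $S(T,p)=p$, which is equivalent to
$$H(T+\varepsilon)=\frac q{1-q}\int_{T-\varepsilon}^{T+\varepsilon}h(x)\,dx.$$
Integrating (10) and summing over $j$, we see that equality must hold throughout (10). Hence $\Lambda=q$ on $[T,\infty)$, and $S(\cdot,p)$ is constant there.

The function $S$ is continuous on the compact set $[0,\infty]\times[0,1]$. Consequently, for each $x$, the sets $\{p:\mathcal T(p)\subset[0,x)\}$ and $\{p:\mathcal T(p)\subset(x,\infty]\}$ are open. Since $(0,1)$ is connected, the union of the intervals $\mathcal T(p)$ is itself an interval. Its upper endpoint is $\infty$, the only minimizer of $S(\cdot,0)$. Its lower endpoint $T_*$ is finite, because $S(0,1)<S(\infty,1)$ implies that all minimizers are finite for $p$ near 1.

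Thus (9) holds for every $T\in(T_*,\infty)$, and $\Lambda$ is nonincreasing on that half-line. Letting $p\to1$ in (9) gives $\Lambda\ge1$ on $[-T_*,T_*]$. The identity $\Lambda(-x)=1/\Lambda(x)$ now shows that $\Lambda=1$ on $[-T_*,T_*]$ and that $\Lambda$ is nonincreasing on $\mathbf R$.

Conversely, if $\Lambda$ is nonincreasing, then $S(T_p,p)=B(p)$, and $\rho_{T_p}$ is minimax by the lower bound in Theorem 1. Finally, if $\Lambda$ is nonincreasing for every $\varepsilon$, the continuous function $\ln h$ is midpoint concave and hence concave. We have obtained the following characterization.

**Theorem 2.** *Let $h$ be even, continuous, and positive, and fix $n\ge1$. For a given $\varepsilon>0$, the equality*
$$R_n(p)=\min_{0\le T\le\infty}S(T,p)$$
*holds for all $p\in(0,1)$ if and only if $h(x+\varepsilon)/h(x-\varepsilon)$ is nonincreasing in $x$. It holds for all $p\in(0,1)$ and all $\varepsilon>0$ if and only if $h$ is log-concave.*

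## 4. A DETERMINISTIC SPARSITY CONSTRAINT

For an integer $0\le k\le n$, put
$$N_{n,k}=\inf_{\hat\mu}\sup_{\|\mu\|_0\le k}nr(\hat\mu,\mu),\qquad M=nB(k/n).$$
For log-concave $h$, soft thresholding gives $N_{n,k}\le M$. Under this constraint, the other observations carry some information about whether $\mu_i$ vanishes, and we must bound the resulting gain. For $k=0$ and $k=n$, Theorem 1 gives $N_{n,k}\ge M$. We therefore take $p=k/n\in(0,1)$ and use the notation of Section 2. We may assume $B_*>0$, since otherwise the lower bounds below are trivial.

Choose the support of $\mu$ uniformly among the sets of size $k$, and draw the nonzero values independently from $\nu$. Let $U_0$ and $U_1$ be the densities of $(Y_j)_{j\ne i}$ given $\mu_i=0$ and given $\mu_i\ne0$. Under either condition, this vector is independent of $(\mu_i,Y_i)$. Fix its value, apply (6) with $(u,v)=(U_0,U_1)$, and integrate. This gives
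$$N_{n,k}\ge n(1-q)\int\Psi(U_0,U_1)+nqB_*.\tag{11}$$

To compare $U_0$ and $U_1$, we extract a common component from the two distributions of one observation. This device is used in the analysis of shuffling [19]; see also [20] on permutation mixtures. Put
$$f(y)=(1-p)\min\{h(y),\,qh(y-2\varepsilon')\},\qquad\lambda=\int f=\tfrac12(1-q)B_*.$$
Since $(1-p)h\ge f$ and $p(h*\nu)\ge f$, there are densities $f_0$ and $f_1$ such that
$$h=\alpha_0\frac f\lambda+(1-\alpha_0)f_0,\qquad h*\nu=\alpha_1\frac f\lambda+(1-\alpha_1)f_1,$$
where $\alpha_0=\lambda/(1-p)$ and $\alpha_1=\lambda/p$ lie in $(0,1)$.

Count the observations $Y_j$, $j\ne i$, that are drawn from $f_0$ and from $f_1$. These two counts are independent binomial variables with success probabilities $1-\alpha_0$ and $1-\alpha_1$. Their numbers of trials are $(n-k-1,\,k)$ under $U_0$ and $(n-k,\,k-1)$ under $U_1$. By exchangeability, the conditional distribution of the observations given the counts is the same in both cases.

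The likelihood ratio of $\mathrm{Bin}(j-1,1-\alpha)$ to $\mathrm{Bin}(j,1-\alpha)$ at $x$ is $(j-x)/(j\alpha)$. The corresponding $\chi^2$ divergence is therefore at most $1/(j\alpha)$. The squared Hellinger distance is bounded by the $\chi^2$ divergence, is subadditive over products, and does not increase under a Markov kernel. Hence
$$D^2:=\int\big(\sqrt{U_0}-\sqrt{U_1}\big)^2\le\frac1{(n-k)\alpha_0}+\frac1{k\alpha_1}=\frac4{n(1-q)B_*}.\tag{12}$$
We have $\Psi(u,v)\ge B_*\min(u,v)$ and $\int\min(U_0,U_1)\ge1-D$. Thus (11) and (12) give
$$N_{n,k}\ge nB_*-2\sqrt{nB_*}.$$

More can be said if $h=e^{-V}$ with $V\in C^2(\mathbf R)$ and $V''\ge c_1>0$. Let $T$ be the threshold (7) for $\varepsilon'$, and put $w=\min(h_0,h_1)$. The maximum of $w$ is attained at $x_0=\min(T,\varepsilon')$ and equals $p\,h(\varepsilon'-x_0)$, while $B_*\ge pH(\varepsilon'-x_0)$. The hazard rate $h/H$ of a log-concave density is nondecreasing, so
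$$\max w\le B_*\,h(\varepsilon')/H(\varepsilon').$$

Compare $\Psi(u,v)$ with $u\int_T^\infty w+v\int_{-\infty}^Tw$. The integrands differ only where $h_0/h_1$ lies between 1 and $v/u$, and there they differ by at most $|u-v|w$. Since $(\ln(h_0/h_1))'\le-2c_1\varepsilon'$, this set has length at most $|\ln(v/u)|/(2c_1\varepsilon')$. The two expressions therefore differ by at most
$$B_*|u-v|\min\{1,\kappa|\ln(v/u)|\}\le B_*(1+4\kappa)(\sqrt u-\sqrt v)^2,\qquad\kappa=\frac{h(\varepsilon')}{2c_1\varepsilon'H(\varepsilon')}.$$
To check the last inequality for $v>u>0$, put $z=\sqrt{v/u}$ and use
$$v-u=(\sqrt v-\sqrt u)^2\Big(1+\frac2{z-1}\Big),\qquad\ln\frac vu\le2(z-1).$$
The other cases follow by symmetry and continuity.

Consequently, $\int\Psi(U_0,U_1)\ge B_*(1-(1+4\kappa)D^2)$. By (11) and (12), $N_{n,k}\ge nB_*-4-16\kappa$. It remains to let $\varepsilon'\downarrow\varepsilon$ in both bounds. In the Gaussian case, we also use the fact that the standard normal hazard rate at $x\ge0$ is at most $1+x$.

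**Theorem 3.** *Let $h$ be even and log-concave. For all $n\ge1$, $0\le k\le n$, and $\varepsilon>0$, the worst-case expected number of errors of $\rho_{T_{k/n}}$ on $\{\|\mu\|_0\le k\}$ equals $M=nB(k/n)$, and*
$$M-2\sqrt M\le N_{n,k}\le M.$$
*If, in addition, $h=e^{-V}$ with $V\in C^2(\mathbf R)$ and $V''\ge c_1>0$, then*
$$M-N_{n,k}\le4+\frac{8h(\varepsilon)}{c_1\varepsilon H(\varepsilon)}.$$
*In particular, $M-N_{n,k}\le12+8\sigma/\varepsilon$ for Gaussian noise with variance $\sigma^2$.*

Thus $N_{n,k}/M\to1$ whenever $M\to\infty$, however $k$, $\varepsilon$, and the log-concave density vary with $n$.

## 5. UNKNOWN SPARSITY

In this section, we assume that the even density $h$ satisfies
$$h=e^{-V},\quad V\in C^2(\mathbf R),\quad0<c_1\le V''\le c_2,\quad\tilde h(\omega):=\mathrm E\cos\omega W\ne0\ \text{ for all }\omega\in\mathbf R.\tag{13}$$
The letters $c$ and $C$ denote positive constants that depend only on $h$ and $\varepsilon$ and may change from one occurrence to the next.

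Arbitrarily small coefficients cannot be distinguished from zero, so we cannot simply estimate $\|\mu\|_0/n$ and substitute it into (7). We shall estimate a smoothed proportion by a Fourier method of the kind used in [21]. This proportion can be too small. A slight oscillation of the threshold will compensate for the deficit.

For $0<p\le1$, the threshold $T_p$ solves
$$V(T+\varepsilon)-V(T-\varepsilon)=\ln\frac{2-p}p.$$
The left-hand side vanishes at zero. Its first derivative lies between $2c_1\varepsilon$ and $2c_2\varepsilon$, and its second derivative is bounded. Therefore
$$T_p\ge c\ln\frac1p\ge c(1-p),\qquad\Big|\frac{dT_p}{dp}\Big|\le\frac Cp,\qquad\Big|\frac{d^2T_p}{dp^2}\Big|\le\frac C{p^2}.\tag{14}$$

Let $K=2^m$, where the integer $m$ will be chosen large. Until it is chosen, the constants do not depend on $m$. Put
$$s(x)=\left(\frac{\sin(\pi x/2\varepsilon)}{\pi x/2\varepsilon}\right)^2,\qquad\varphi=s^{2m+1},\qquad\beta(u)=\sum_{j\ge0}\varphi(u+\varepsilon+2\varepsilon j),\quad u\ge0.$$
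We have $\varphi(0)=1$, $0\le\varphi\le s\le1$, and the classical identity $\sum_{j\in\mathbf Z}s(x+2\varepsilon j)=1$. For $|x|\ge\varepsilon$, we have $s(x)\le1/2$ and $|s'(x)|\le Cx^{-2}$; in particular, $\varphi(x)\le K^{-2}s(x)$. It follows that $0\le\beta\le K^{-2}$, $|\beta'|\le CmK^{-2}$, and
$$\begin{aligned}\beta(\varepsilon+\mu)+\beta(\varepsilon-\mu)&\le K^{-2}(1-\varphi(\mu)),&&|\mu|\le\varepsilon,\\ \beta(|\mu|-\varepsilon)-\beta(|\mu|+\varepsilon)&=\varphi(\mu),&&|\mu|>\varepsilon.\end{aligned}\tag{15}$$

For $0<p\le1$, let $\delta_p$ be the rule of Section 1 with
$$t(u)=T_p-K(1-p)\beta(u).$$
For large $K$, this function is nonnegative by (14) and has Lipschitz constant less than 1. Set $\delta_p=0$ for $p\le0$ and $\delta_p(y)=y$ for $p\ge1$. Denote the error probability of $\delta_p$ by $e_p$.

We first bound $e_p$ for $0<p<1$. Write $T=T_p$ and $\tau=1-p$. By (14), $b(T)-a(T)\ge c\tau$. For $|\mu|\le\varepsilon$, formulas (2) and (15) give $e_p(\mu)-a(T)\le h(0)\tau K^{-1}(1-\varphi(\mu))$. Thus, for large $K$,
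$$e_p(\mu)\le a(T)+(b(T)-a(T))(1-\varphi(\mu)),\qquad|\mu|\le\varepsilon.\tag{16}$$

For $|\mu|>\varepsilon$, put $t_\pm=t(|\mu|\pm\varepsilon)$. Then $\max(0,T-1)\le t_-\le t_+\le T$ and $t_+-t_-=K\tau\varphi(\mu)$. Since $h(x-\varepsilon)\ge h(x+\varepsilon)$ for $x\ge0$,
$$b(T)-e_p(\mu)=\int_{t_-}^Th(x-\varepsilon)\,dx-\int_{t_+}^Th(x+\varepsilon)\,dx\ge\int_{t_-}^{t_+}h(x-\varepsilon)\,dx.$$
Because $V''$ is bounded, the ratio of $h(x-\varepsilon)$ to $h(T-\varepsilon)e^{V'(T)(T-x)}$ lies between $c$ and $C$ for $x\in[T-1,T]$. Define
$$F(v)=h(T-\varepsilon)\int_0^ve^{V'(T)x}\,dx.$$
Since $V'(T)\ge0$, this function is increasing and convex, with $F(0)=0$. In particular, $F(T-t_-)-F(T-t_+)\ge F(t_+-t_-)$. Hence
$$e_p(\mu)\le b(T)-cF(K\tau\varphi(\mu)),\qquad|\mu|>\varepsilon.\tag{17}$$

For $\mu\in\mathbf R^n$, define the smoothed proportion $\bar p=1-n^{-1}\sum_i\varphi(\mu_i)$. We claim that, for large $K$,
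$$\frac1n\sum_{i=1}^ne_{\bar p}(\mu_i)\le B(\|\mu\|_0/n).\tag{18}$$
If $\bar p=0$, then $\mu=0$ and both sides vanish. If $\bar p=1$, both sides equal $2H(\varepsilon)$. Otherwise, take $p=\bar p$ above and put
$$d=\frac1n\sum_{|\mu_i|>\varepsilon}\varphi(\mu_i),\qquad p'=p+d,\qquad z=\frac d{p'}.$$
The number $p'$ lies between the proportion of coefficients with $|\mu_i|>\varepsilon$ and $\|\mu\|_0/n$. Hence $z\le K^{-2}$. Also $d\le\tau$, which gives $z\le\tau/(p+\tau)=\tau$. By (16), (17), and Jensen's inequality together with $F(0)=0$, the left-hand side of (18) is at most
$$S(T,p')-cp'F(K\tau z).$$

For $0\le x\le T$, we have $\partial_xS(x,p)\le0$, and so $\partial_xS(x,p')\le2d\,h(x-\varepsilon)$. Moreover, (14) gives $0\le T-T_{p'}\le Cd/p\le Cz\le1$. Therefore
$$S(T,p')-B(p')\le2d\int_{T_{p'}}^Th(x-\varepsilon)\,dx\le Cp'zF(Cz).$$
Since $B=R_n$ is nondecreasing, (18) will follow from
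$$CzF(Cz)\le cF(K\tau z).$$
If $\tau\ge1/2$, convexity gives $F(K\tau z)\ge(K/2C)F(Cz)$ for $K\ge2C$, and the inequality holds for large $K$. If $\tau<1/2$, then $T\le T_{1/2}$, so $cv\le F(v)\le Cv$ on $[0,1]$. The left-hand side is then at most $Cz^2\le C\tau z$, and the right-hand side is at least $cK\tau z$. This proves (18). We now fix $K$, depending only on $h$ and $\varepsilon$.

Next we show that, uniformly in $\mu\in\mathbf R$, the function $p\mapsto e_p(\mu)$ is Lipschitz on $\mathbf R$ and $e_p(\mu)-Cp^2$ is concave. On $(0,1]$, formula (2) expresses $e_p(\mu)-e_0(\mu)$ as a sum of two terms of the form $\pm H(T_p-(1-p)\theta\pm\varepsilon)$, where $\theta\in[0,1]$ does not depend on $p$. By (13), $h(x)+|h'(x)|\le Ce^{-cx^2}$. By (14), these terms and their first two derivatives are thus bounded by $Cp^{-2}\exp(-c\ln^2p)$, which tends to zero as $p\downarrow0$. Hence $e_p(\mu)$ is twice continuously differentiable on $(-\infty,1]$, with uniformly bounded derivatives.

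On $[1,\infty)$, the function is constant. By (16) and (17), $e_p(\mu)\le b(T_p)$, with equality at $p=1$. Since $T_1=0$ and $b'(0)=0$, the left derivative at $p=1$ is nonnegative. The derivative can therefore only jump downward there, which proves the assertion.

Finally, the Fourier transform $\tilde\varphi$ of $\varphi$ is continuous and compactly supported. By (13), the function
$$\chi(y)=\frac1{2\pi}\int\frac{\tilde\varphi(\omega)}{\tilde h(\omega)}\cos\omega y\,d\omega$$
is bounded, and $\mathrm E\chi(Y_j)=\varphi(\mu_j)$. Define
$$\hat p_i=1-\frac1n\sum_{j\ne i}\chi(Y_j),\qquad\hat\mu_i=\delta_{\hat p_i}(Y_i).\tag{19}$$
The variable $\hat p_i$ is independent of $Y_i$ and satisfies $|\mathrm E\hat p_i-\bar p|\le1/n$ and $\operatorname{Var}\hat p_i\le C/n$. Jensen's inequality and the Lipschitz bound give
$$\mathrm P(|\hat\mu_i-\mu_i|>\varepsilon)=\mathrm Ee_{\hat p_i}(\mu_i)\le e_{\mathrm E\hat p_i}(\mu_i)+C\operatorname{Var}\hat p_i\le e_{\bar p}(\mu_i)+\frac Cn.$$
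Summing over $i$ and applying (18) and Theorem 3, we obtain the following result.

**Theorem 4.** *Let $h$ be even and satisfy* (13)*, and let $\varepsilon>0$. There is a constant $C=C(h,\varepsilon)$ such that the estimator* (19) *satisfies*
$$nr(\hat\mu,\mu)\le nB(\|\mu\|_0/n)+C$$
*for all $n\ge1$ and $\mu\in\mathbf R^n$, and*
$$\sup_{\|\mu\|_0\le k}nr(\hat\mu,\mu)\le N_{n,k}+C$$
*simultaneously for all $0\le k\le n$.*

The constant obtained from this proof has not been optimized and may be large.

## 6. EXAMPLES

Gaussian noise with variance $\sigma^2$ satisfies the assumptions of all four theorems. The minimax threshold and loss are
$$T_p=\frac{\sigma^2}{2\varepsilon}\ln\frac{2-p}p,\qquad B(p)=(2-p)\Phi\Big(-\frac{T_p+\varepsilon}\sigma\Big)+p\,\Phi\Big(\frac{T_p-\varepsilon}\sigma\Big),$$
where $\Phi$ is the standard normal distribution function. For $p=0.1$ and $\varepsilon=2\sigma$, we get $T_p\approx0.74\sigma$ and $B(p)\approx0.016$. The unprocessed observations have loss about $0.046$, and the zero estimator has worst-case loss $0.1$.

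Now let $p=k/n\to0$, $k\to\infty$, and $\varepsilon/\sigma=\sqrt{\tfrac12\ln(2/p)}+z$ with $z$ fixed. Then $(T_p-\varepsilon)/\sigma\to-2z$, and the first term of $B(p)$ is $o(p)$. Theorem 3 gives $N_{n,k}/k\to\Phi(-2z)$. Thus recovery of most nonzero coefficients becomes possible when $\varepsilon$ passes about half of the familiar threshold $\sigma\sqrt{2\ln(n/k)}$.

Consider next the Lipschitz signals of [11], described by the bounds $|\mu_{j,k}|\le C_f2^{J/2-j(\gamma+1/2)}$. For fixed $\varepsilon$, the largest proportion $p_J$ of coefficients that these bounds allow to exceed $\varepsilon$ is of order $2^{-2\gamma J/(2\gamma+1)}$. By (3), the worst-case loss of $\rho_T$ is exactly $S(T,p_J)$. For log-concave noise, $T_{p_J}$ is therefore an exactly optimal common soft threshold. In the Gaussian case,
$$T_{p_J}\sim\frac{\sigma^2\gamma\ln2}{\varepsilon(2\gamma+1)}\,J.$$
A threshold of order $\sqrt J$, as in [11], suffices for the optimal order of the loss but is not the minimizer. On this smaller class, we claim optimality only among common soft thresholds.

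For $h(x)\propto e^{-\theta|x|^\beta}$ with $\theta,\beta>0$, soft thresholding is minimax for all $p$ and $\varepsilon$ exactly when $\beta\ge1$. If $\beta<1$, or if $h$ is a Student density, the tails are too heavy for (10). No finite soft threshold is then minimax for any $p\in(0,1)$.

For these heavy-tailed densities, $\inf\Lambda>0$. Whenever $p/(2-p)\le\inf\Lambda$, formula (5) gives $B(p)=p$, so the zero estimator is minimax. The loss of the signal noted in [11] for thresholding under polynomial tails thus has a counterpart on $\mathcal P_p$ that holds for every estimator. We do not determine the minimax rule for larger $p$.

Finally, exact minimaxity does not require a discontinuous loss. Let the noise be standard Gaussian. Take $L>0$ and a positive continuous function $\psi$ on $[0,L]$ with $\psi(u)=\psi(L-u)$, and put
$$\ell(x)=\int_0^{\min(|x|,L)}\psi(u)e^{u^2/2}\,du.\tag{20}$$
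One example is $\ell(x)=e^{L\min(|x|,L)/2}-1$. This loss is a mixture of the losses $1(|x|>u)$, $0<u<L$. By (3), the risk of $\rho_T$ attains its maximum at every $|\mu|\ge L$. Hence the product prior with masses $\pi_m=(1-p)q^{|m|}$ at the points $mL$ is a worst case for $\rho_T$ in $\mathcal P_p$.

Let $\mathrm P_m$ now correspond to $\mu=mL$. Grouping terms as in Section 2, we can write the Bayes risk of any scalar rule as
$$\sum_m\int_0^L\big[\pi_m\ell'(u)\mathrm P_m(\delta>mL+u)+\pi_{m+1}\ell'(L-u)\mathrm P_{m+1}(\delta\le mL+u)\big]\,du.$$
Put $T=L^{-1}\ln(1/q)$. The weighted likelihood ratio for the test in brackets is $e^{L(y-mL-u-T)}$ for $m\ge0$ and $e^{L(y-mL-u+T)}$ for $m<0$. In both cases, the almost surely unique optimal test is $\{\rho_T(y)>mL+u\}$. Thus $\rho_T$ is the unique Bayes rule, and the same holds coordinatewise under the product prior. Any minimax estimator, and any estimator dominating $\rho_T$, must also be Bayes for this prior. This proves the last result.

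**Theorem 5.** *For standard Gaussian noise, any $n\ge1$ and $p\in(0,1)$, and the loss $n^{-1}\sum_i\ell(\hat\mu_i-\mu_i)$ with $\ell$ as in* (20)*, soft thresholding at $T=L^{-1}\ln((2-p)/p)$ is the almost everywhere unique minimax estimator on $\mathcal P_p$. It is also admissible on $\mathbf R^n$.*

## REFERENCES

1. D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, J. R. Stat. Soc. Ser. B **54**, 41–81 (1992).
2. D. L. Donoho and I. M. Johnstone, Probab. Theory Relat. Fields **99**, 277–303 (1994).
3. F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone, Ann. Stat. **34**, 584–653 (2006).
4. R. Averkamp and C. Houdré, Ann. Stat. **31**, 110–151 (2003).
5. P. J. Bickel, in *Recent Advances in Statistics* (Academic, New York, 1983), pp. 511–528.
6. C. L. Mallows, Problem 78-4, SIAM Rev. **20**, 183 (1978).
7. I. M. Johnstone, Ann. Stat. **22**, 271–289 (1994).
8. D. L. Donoho, I. M. Johnstone, and A. Montanari, IEEE Trans. Inf. Theory **59**, 3396–3433 (2013).
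9. R. Koenker and J. Gu, arXiv:2603.00704 (2026).
10. A. A. Kudryavtsev and O. V. Shestakov, Dokl. Math. **93** (3), 295–299 (2016).
11. A. A. Kudryavtsev and O. V. Shestakov, Dokl. Math. **94** (3), 615–619 (2016).
12. J. Sadasivan, S. Mukherjee, and C. S. Seelamantula, in *Proceedings of IEEE ICASSP* (Florence, 2014), pp. 4249–4253.
13. B. M. Pötscher and U. Schneider, Electron. J. Stat. **4**, 334–360 (2010).
14. M. Zeytinoglu and M. Mintz, Ann. Stat. **12**, 945–957 (1984).
15. P. J. Huber, Z. Wahrscheinlichkeitstheor. Verw. Geb. **10**, 269–278 (1968).
16. C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, Ann. Stat. **46**, 1837–1875 (2018).
17. C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov, arXiv:2112.15042.
18. Z. Gao and S. Stoev, arXiv:1811.05124.
19. V. Feldman, A. McMillan, and K. Talwar, arXiv:2012.12803.
20. Y. Han and J. Niles-Weed, arXiv:2408.09341.
21. J. Jin, J. R. Stat. Soc. Ser. B **70**, 461–493 (2008).
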